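# A short proof of strong convergence of the Halpern proximal point method for an infinite family of equilibrium problems in Banach spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** Khatibzadeh and Mohebbi proved that the Halpern regularization of the proximal point method converges strongly to the generalized projection of the anchor onto the common solution set of a sequence of pseudo-monotone equilibrium problems. Their setting is a uniformly convex and uniformly smooth Banach space, with the usual continuity and convexity assumptions, a common solution, bounded proximal parameters, a weak closedness condition, and anchoring weights that tend to zero and are not summable. We give a short, self-contained proof of this theorem at full strength. It rests on one observation: each step either contracts the generalized distance to the projection, or lands at least as close to the anchor as the projection is. No auxiliary lemma on real sequences and no a priori bound on the iterates is needed. The same preparations give brief proofs of their weak convergence theorem and their hybrid projection theorem, under the original hypotheses.

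*2020 Mathematics Subject Classification.* 90C25, 90C30, 47J25.

*Key words and phrases.* Equilibrium problem, generalized projection, Halpern regularization, hybrid projection method, proximal point method.

## 1. Introduction

Let $E$ be a real, uniformly convex and uniformly smooth Banach space with dual $E^*$. Its duality mapping $J:E\to E^*$ is determined by
$$\langle x,Jx\rangle=\|x\|^2=\|Jx\|^2 .$$
Fix a nonempty closed convex set $K\subset E$. For a bifunction $f:K\times K\to\mathbb R$, the equilibrium problem asks for a point of
$$S(f;K)=\{x\in K: f(x,y)\ge 0\ \text{ for all } y\in K\}.$$
Convex minimization, variational inequalities and Nash equilibria all fit this format [4]. We are given bifunctions $f_0,f_1,\dots$, and we seek a point of
$$S=\bigcap_{k\ge0}S(f_k;K).$$

The proximal point method of Martinet [16] and Rockafellar [18] was adapted to monotone equilibrium problems by Moudafi [17]. Iusem and Sosa [11] treated pseudo-monotone bifunctions in Hilbert spaces, and Iusem and Nasri [10] worked in Banach spaces. Khatibzadeh and Mohebbi [13] studied infinite families in Banach spaces. They proved a weak convergence theorem, and obtained strong convergence for two regularized methods, one of Halpern type [8] and one of hybrid projection type.

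We regard their Halpern theorem [13, Theorem 5.3], which has the longest proof in that paper, as its main theorem. It concerns the process
$$
\begin{cases}
y^k\in K,\quad f_k(y^k,y)+\lambda_k\langle y-y^k,Jy^k-Jx^k\rangle\ge0\quad\forall y\in K,\\
x^{k+1}=J^{-1}\big(\alpha_kJu+(1-\alpha_k)Jy^k\big),
\end{cases}\tag{1.1}
$$
where $u,x^0\in E$, $\alpha_k\in(0,1)$, $\alpha_k\to0$ and $\sum\alpha_k=\infty$. Under the assumptions (H) of Section 2, it asserts that $x^k$ converges strongly to the generalized projection $p$ of $u$ onto $S$.

The established proofs of such results share one plan. One first bounds the iterates. An inequality of Kohsaka and Takahashi [14] then gives a recursion
$$s_{k+1}\le(1-\alpha_k)s_k+2\alpha_k\langle x^{k+1}-p,Ju-Jp\rangle$$
for the generalized distance $s_k$ between $p$ and $x^k$. A second estimate controls the proximal residuals along suitable subsequences. The variational inequality for $p$ controls the upper limit of the last term, and a lemma on real sequences completes the proof.

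In [13] this last lemma is that of Saejung and Yotkaew [19]. The closest earlier work is by Aoyama, Kimura and Kohsaka [2, Theorem 4.1]. They prove a more general theorem, for strongly relatively nonexpansive sequences, by combining the lemmas of Maingé [15] and Xu [22]. In Hilbert spaces there is also a familiar variant in which the residual, divided by $\alpha_k$, is kept inside the recursion; see for instance [6]. The recent finite-dimensional analysis in [3] uses another scalar lemma.

Our proof is simpler in the following respects.

a) It uses one estimate, (4.2). Whenever the contraction $s_{k+1}\le(1-\alpha_k)s_k$ fails, this estimate shows both that the residual is small and that $x^{k+1}$ is no farther from $u$ than $p$ is.

b) It needs neither the preliminary boundedness argument nor the inequality from [14].

c) It uses only the fact that $p$ is the unique nearest point, and not the variational inequality for $p$.

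d) It invokes none of the scalar lemmas above. The condition $\sum\alpha_k=\infty$ enters only through $\prod(1-\alpha_k)=0$.

e) Its only compactness step, Lemma 4.1, also finishes the proof for the hybrid method.

Two of the ideas are borrowed. Lemma 4.1 is a form of the closing argument for methods of Haugazeau type [9, 20, 12]; compare [7, Proposition 2.5(vii)]. Looking back to the last exceptional index is Maingé's device [15]. Our contribution is the dichotomy in a), which makes the Haugazeau argument applicable to (1.1). We have not found it in the literature.

Section 2 collects standard preliminaries, with proofs of all the lemmas. Section 3 treats weak convergence [13, Theorem 3.4]. Section 4 contains the new proof and depends only on Section 2. Section 5 treats the hybrid method [13, Theorem 6.4]. Sections 3 and 5 are condensed forms of the usual arguments, and we claim no new idea for them. We do not revisit the supplementary results in [13, Section 4 and Corollary 6.6].

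## 2. Preliminaries

We write $\to$ for strong and $\rightharpoonup$ for weak convergence. The space $E$ is reflexive, $E^*$ is uniformly convex, and $J$ is a bijection [21]. Following Alber [1], put
$$\phi(x,y)=\|x\|^2-2\langle x,Jy\rangle+\|y\|^2 .$$
Clearly
$$\phi(x,y)\ge(\|x\|-\|y\|)^2. \tag{2.1}$$
Expanding both sides verifies the three-point identity (cf. [5])
$$\phi(z,x)=\phi(z,y)+\phi(y,x)+2\langle z-y,Jy-Jx\rangle. \tag{2.2}$$

For each $u\in E$, the function $\phi(\cdot,u)$ is continuous, strictly convex and coercive. It is therefore weakly lower semicontinuous, and it has a unique minimizer $P_Cu$ on each nonempty closed convex set $C$. This point is the *generalized projection* of $u$ onto $C$.

The first lemma is essentially [12, Proposition 2].

**Lemma 2.1.** *Suppose that $\phi(a^k,b^k)\to0$ and that one of the sequences $\{a^k\},\{b^k\}$ is bounded. Then*
$$a^k-b^k\to0,\qquad Ja^k-Jb^k\to0,\qquad \phi(b^k,a^k)\to0 .$$

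*Proof.* By (2.1), both sequences are bounded and $\|a^k\|-\|b^k\|\to0$. It suffices to consider subsequences along which both norms tend to some $r$, and the case $r=0$ is trivial.

For $r>0$ we have $\langle a^k,Jb^k\rangle\to r^2$, so both $\langle a^k+b^k,Jb^k\rangle$ and $\langle a^k,Ja^k+Jb^k\rangle$ tend to $2r^2$. Hence $\|a^k+b^k\|\to2r$ and $\|Ja^k+Jb^k\|\to2r$. Uniform convexity of $E$ and $E^*$ gives the first two limits. The third follows from $\phi(a,b)+\phi(b,a)=2\langle a-b,Ja-Jb\rangle$. □

We use the following conditions on a bifunction $f$, labelled as in [13].

- $A_1$: $f(x,x)=0$ for $x\in K$.
- $A_2$: $f(\cdot,y)$ is upper semicontinuous for $y\in K$.
- $A_3$: $f(x,\cdot)$ is convex and lower semicontinuous for $x\in K$.
- $A_4^*$ (pseudo-monotonicity): $f(x,y)\ge0$ implies $f(y,x)\le0$.

The weak closedness condition on the family $\{f_k\}$, numbered (3.1) in [13], is the following.

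- (C): If $\{z^k\}\subset K$, $z^{k_n}\rightharpoonup z$, and $\limsup_n f_{k_n}(z^{k_n},y)\ge0$ for every $y\in K$, then $z\in S$.

Our standing assumptions are:

> **(H)** Every $f_k$ satisfies $A_1,A_2,A_3,A_4^*$; condition (C) holds; $S\ne\varnothing$; and $0<\lambda_k\le\bar\lambda$ for some constant $\bar\lambda$.

In [13] it is also assumed that
$$f_k(x,y)+f_k(y,x)\le\tfrac{\theta_k}{2}\big(\phi(x,y)+\phi(y,x)\big)\quad\text{on }K\times K,\qquad 0\le\theta_k<\lambda_k .$$
This serves only to ensure, by [10], that each proximal subproblem has a unique solution. Our theorems apply to any sequences satisfying the stated recursions, so we do not need this assumption.

The next lemma is Minty's classical argument. It shows that $P_S$ is defined.

**Lemma 2.2.** *Under* (H), *the set $S$ is closed and convex.*

*Proof.* Fix $f=f_k$. The set $M=\{x\in K:f(y,x)\le0\ \forall y\in K\}$ is closed and convex by $A_3$, and it contains $S(f;K)$ by $A_4^*$. Conversely, let $x\in M$, $y\in K$ and $y_t=(1-t)x+ty$ with $0<t<1$. By $A_1$ and $A_3$,
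$$0=f(y_t,y_t)\le(1-t)f(y_t,x)+tf(y_t,y)\le tf(y_t,y).$$
Dividing by $t$ and letting $t\to0$, we get $f(x,y)\ge0$ from $A_2$. Thus $S(f;K)=M$. □

All three methods use proximal steps, that is, points $x^k\in E$ and $y^k\in K$ such that
$$f_k(y^k,y)+\lambda_k\langle y-y^k,Jy^k-Jx^k\rangle\ge-\varepsilon_k\qquad\forall y\in K, \tag{2.3}$$
where $0\le\varepsilon_k\to0$. Exact steps correspond to $\varepsilon_k=0$.

**Lemma 2.3.** *Assume* (H) *and* (2.3).

(i) *For every $q\in S$,*
$$\phi(q,y^k)+\phi(y^k,x^k)\le\phi(q,x^k)+2\varepsilon_k/\lambda_k .$$

(ii) *If $y^{k_n}\rightharpoonup z$ and $\phi(y^{k_n},x^{k_n})\to0$, then $z\in S$.*

*Proof.* (i) By $A_4^*$ we have $f_k(y^k,q)\le0$. Hence (2.3) with $y=q$ gives $\langle q-y^k,Jy^k-Jx^k\rangle\ge-\varepsilon_k/\lambda_k$. Apply (2.2).

(ii) The sequence $\{y^{k_n}\}$ is bounded, so $Jy^{k_n}-Jx^{k_n}\to0$ by Lemma 2.1. Since $\{\lambda_k\}$ is bounded, (2.3) gives $\liminf_nf_{k_n}(y^{k_n},y)\ge0$ for each $y\in K$. Apply (C). □

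## 3. Weak convergence

The inexact proximal point method starts from $x^0\in E$ and chooses $x^{k+1}\in K$ so that
$$f_k(x^{k+1},y)+\lambda_k\langle y-x^{k+1},Jx^{k+1}-Jx^k\rangle\ge-\varepsilon_k\qquad\forall y\in K. \tag{3.1}$$
For uniqueness of the weak cluster point, [13] uses the following property.

- (D): If sequences in $K$ satisfy $a^n\rightharpoonup a$ and $b^n\rightharpoonup b$ with $a\neq b$, then $\liminf_n|\langle a-b,Ja^n-Jb^n\rangle|>0$.

**Theorem 3.1** ([13, Theorem 3.4]). *Assume* (H), *and let $\{x^k\}$ satisfy* (3.1) *with $\varepsilon_k\ge0$ and $\sum\varepsilon_k/\lambda_k<\infty$. Then $\{x^k\}$ is bounded and its weak cluster points lie in $S$. If* (D) *holds or $S$ is a singleton, then $\{x^k\}$ converges weakly to a point of $S$.*

*Proof.* Since $\lambda_k\le\bar\lambda$, we have $\varepsilon_k\to0$, so (2.3) holds with $y^k=x^{k+1}$. Let $q\in S$. By Lemma 2.3(i), the nonnegative quantity
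$$\phi(q,x^k)+2\sum_{j\ge k}\varepsilon_j/\lambda_j$$
decreases by at least $\phi(x^{k+1},x^k)$ at step $k$. Hence $\phi(q,x^k)$ converges, $\{x^k\}$ is bounded, and $\phi(x^{k+1},x^k)\to0$. By Lemma 2.3(ii), all weak cluster points lie in $S$. This also settles the case where $S$ is a singleton.

If $x^{k_n}\rightharpoonup a$ and $x^{l_n}\rightharpoonup b$, then $a,b\in S$, so
$$2\langle a-b,Jx^k\rangle=\|a\|^2-\|b\|^2-\phi(a,x^k)+\phi(b,x^k)$$
converges. Thus $\langle a-b,Jx^{k_n}-Jx^{l_n}\rangle\to0$, and (D) forces $a=b$. □

## 4. Halpern regularization method

We first show that approximate solutions which are no farther from $u$ than $P_Su$ must converge to $P_Su$.

**Lemma 4.1.** *Assume* (H) *and* (2.3). *Let $u\in E$ and $p=P_Su$. Suppose that, as $k\to\infty$ in an infinite index set $I$, points $w^k\in E$ satisfy*
$$\limsup\phi(w^k,u)\le\phi(p,u),\qquad \phi(w^k,y^k)+\phi(y^k,x^k)\to0 .$$
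*Then $w^k\to p$ and $\phi(p,w^k)\to0$ along $I$.*

*Proof.* All limits are taken along $I$. By (2.1), $\{w^k\}$ is bounded, so $w^k-y^k\to0$ by Lemma 2.1. Every weak cluster point $z$ of $\{w^k\}$ therefore lies in $S$, by Lemma 2.3(ii). Weak lower semicontinuity gives $\phi(z,u)\le\phi(p,u)$, so $z=p$. Hence $w^k\rightharpoonup p$. By (2.2),
$$0\le\phi(w^k,p)=\phi(w^k,u)-\phi(p,u)+2\langle w^k-p,Ju-Jp\rangle ,$$
and the right side has upper limit at most $0$. Apply Lemma 2.1. □

**Theorem 4.2** ([13, Theorem 5.3]). *Assume* (H). *Let $u,x^0\in E$, and let $\alpha_k\in(0,1)$ satisfy $\alpha_k\to0$ and $\sum\alpha_k=\infty$. Then every sequence $\{x^k\}$ generated by* (1.1) *converges strongly to $P_Su$.*

*Proof.* Put
$$p=P_Su,\qquad s_k=\phi(p,x^k),\qquad d_k=\phi(x^{k+1},y^k)+\phi(y^k,x^k).$$
By Lemma 2.1, it suffices to prove that $s_k\to0$.

By (2.2), for every $v\in E$,
$$\phi(p,v)=s_{k+1}+\phi(x^{k+1},v)+2\langle p-x^{k+1},Jx^{k+1}-Jv\rangle .$$
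Average the cases $v=u$ and $v=y^k$ with weights $\alpha_k$ and $1-\alpha_k$. The pairings cancel by the definition of $x^{k+1}$, leaving
$$\alpha_k\phi(p,u)+(1-\alpha_k)\phi(p,y^k)=s_{k+1}+\alpha_k\phi(x^{k+1},u)+(1-\alpha_k)\phi(x^{k+1},y^k). \tag{4.1}$$
Lemma 2.3(i) gives $\phi(p,y^k)\le s_k-\phi(y^k,x^k)$. Therefore
$$\alpha_k\phi(x^{k+1},u)+(1-\alpha_k)d_k\le\alpha_k\phi(p,u)+\big[(1-\alpha_k)s_k-s_{k+1}\big]. \tag{4.2}$$
Let
$$I=\{k: s_{k+1}>(1-\alpha_k)s_k\}.$$

If $I$ is finite, then for some $N$ and all $k\ge N$ we have $s_{k+1}\le s_N\prod_{j=N}^k(1-\alpha_j)$. This tends to $0$ because $\sum\alpha_j=\infty$.

Suppose that $I$ is infinite. For $k\in I$ the bracket in (4.2) is negative, so
$$\phi(x^{k+1},u)\le\phi(p,u),\qquad d_k\le\frac{\alpha_k}{1-\alpha_k}\,\phi(p,u).$$
Since $\alpha_k\to0$, Lemma 4.1 with $w^k=x^{k+1}$ gives $s_{k+1}\to0$ along $I$. For $k\ge\min I$, let $m(k)$ be the largest element of $I$ not exceeding $k$. Then $m(k)\to\infty$. Since $s_{j+1}\le s_j$ for $j\notin I$, we conclude that
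$$s_{k+1}\le s_{m(k)+1}\to0. \qquad\square$$

**Remark 4.3.** The same proof allows inexact steps, which [13, Theorem 5.3] does not cover. Replace the first line of (1.1) by (2.3), where
$$0\le\varepsilon_k/\lambda_k\le a_k+\alpha_kb_k,\qquad a_k,b_k\ge0,\qquad \sum a_k<\infty,\qquad b_k\to0 .$$
These conditions imply $\varepsilon_k\to0$. Put $r_k=2\sum_{j\ge k}a_j$. Identity (4.1) and Lemma 2.3(i) now give (4.2) with $s_k$ redefined as $\phi(p,x^k)+r_k$, and with $\phi(p,u)$ replaced by $\phi(p,u)+r_k+2b_k$. Since $r_k+2b_k\to0$, the rest of the argument applies and $x^k\to P_Su$.

## 5. Hybrid proximal point algorithm

**Algorithm 5.1.** Choose $x^0\in E$, $\gamma\in(0,\frac12]$ and $\gamma_k\in[\gamma,\frac12]$. For $k=0,1,\dots$:

*Step 1.* Take $y^k\in K$ satisfying (2.3) with $\varepsilon_k=0$.

*Step 2.* Put $x^{k+1}=P_{H_k\cap W_k}x^0$, where
$$
\begin{aligned}
H_k&=\{z\in E:\langle z-x^k,Jx^k-Jy^k\rangle\le-\gamma_k\phi(x^k,y^k)\},\\
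W_k&=\{z\in E:\langle z-x^k,Jx^0-Jx^k\rangle\le0\}.
\end{aligned}
$$

In this section only, we use the optimality condition for the generalized projection [1, 12]. For a nonempty closed convex set $C$,
$$\langle z-P_Cx,\;Jx-JP_Cx\rangle\le0\qquad\forall z\in C,\ x\in E. \tag{5.1}$$

**Theorem 5.2** ([13, Theorem 6.4]). *Assume* (H), *and suppose that Step 1 can always be carried out. Then Step 2 is well defined, and the sequence generated by Algorithm 5.1 converges strongly to $P_Sx^0$.*

*Proof.* For $q\in S$, identity (2.2) and Lemma 2.3(i) give
$$2\langle q-x^k,Jx^k-Jy^k\rangle=\phi(q,y^k)-\phi(q,x^k)-\phi(x^k,y^k)\le-\phi(x^k,y^k),$$
so $S\subset H_k$. We have $W_0=E$. If $S\subset W_k$, then $x^{k+1}$ is defined, and $H_k\cap W_k\subset W_{k+1}$ by (5.1). By induction, $S\subset H_k\cap W_k$ for all $k$.

Let $p=P_Sx^0$. Since $x^{k+1}\in W_k$ and $p\in H_k\cap W_k$, identity (2.2) and the definition of $x^{k+1}$ yield
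$$\phi(x^{k+1},x^k)+\phi(x^k,x^0)\le\phi(x^{k+1},x^0)\le\phi(p,x^0).$$
Thus $\{x^k\}$ is bounded, and so is $\{y^k\}$ by Lemma 2.3(i). Telescoping gives $\phi(x^{k+1},x^k)\to0$, so $x^{k+1}-x^k\to0$ by Lemma 2.1. Since $x^{k+1}\in H_k$,
$$\gamma\,\phi(x^k,y^k)\le\|x^{k+1}-x^k\|\,\|Jx^k-Jy^k\|\to0 .$$
By Lemma 2.1, $\phi(y^k,x^k)\to0$ as well. Apply Lemma 4.1 with $u=x^0$, $w^k=x^k$ and $I=\{0,1,2,\dots\}$. □
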